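\documentclass[a4paper,10pt]{amsart}
\usepackage{amssymb,amsfonts,amsthm,amsmath}
\usepackage{dsfont}
\usepackage{hyperref}

\DeclareMathOperator{\hv}{hv}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\one}{\hat{\mathbf{1}}}
\newcommand{\zero}{\hat{\mathbf{0}}}
\newcommand{\ind}{\mathds{1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{On probability interactions of infinitely divisible distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A lower set of the partition lattice defines an interaction of probability measures, which vanishes whenever the measure factorizes along a nontrivial partition of the lower set. The converse is false in general, but Guella proved it for Gaussian distributions. We ask whether it holds for infinitely divisible distributions on $\R^{n}$. Call a coordinate heavy if one of its exponential moments is infinite. For every lower set, we prove the converse for infinitely divisible distributions whose dependence graph has no cycle of heavy coordinates. In contrast, for every symmetric partition lattice of order at least three, it fails for a compound Poisson distribution, which can be given a finite exponential moment of any prescribed order. For these lattices we determine the least number of heavy coordinates in an infinitely divisible counterexample. It is four for an explicit family containing the Lancaster lattice of four variables, and three otherwise. Finally, with no moment assumption, we prove the converse for stable distributions and for infinitely divisible distributions with radial characteristic function, and we show that along a L\'evy process it can fail at only finitely many times.
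\end{abstract}

\keywords{Probability interactions; Partition lattices; Infinite divisibility; Compound Poisson distributions; Characteristic functions}
\subjclass[2020]{62H20; 60E07; 60E10; 06A07}

\maketitle

\tableofcontents

\section{Introduction}

Two random variables are independent exactly when the signed measure $P-P_{1}\times P_{2}$ is zero. The interactions of Lancaster \cite{Lancaster} and Streitberg \cite{Streitberg} extend this measure to $n$ variables, and they underlie kernel tests for higher-order dependence \cite{SGB,Liu} as well as distance multivariance \cite{BKS}. Guella \cite{Guella} studies them as members of one family: each lower set $T$ of the partition lattice has an interaction $T[P]$, which is zero if $P$ factorizes along a nontrivial partition in $T$.

For $n\geq3$, however, an interaction may vanish although no such factorization exists. We then call $P$ a spurious zero of $T$. An example with three variables appears in \cite{SGB}, and Lemma 3.7 in \cite{Guella} gives one for every symmetric partition lattice of order at least three. In the other direction, Theorem 7.4 in \cite{Guella} excludes Gaussian spurious zeros. Theorem 7.3 there excludes those with characteristic function $e^{-g(\|t\|^{2})}$, when $g$ is a Bernstein function whose nonlinear part is unbounded.

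Both positive results concern infinitely divisible distributions, while the examples have finite support and are not infinitely divisible. Moreover, infinitely divisible vectors share with Gaussian ones the property that pairwise independence implies joint independence \cite{Pierre}. It is therefore natural to ask whether an infinitely divisible distribution can be a spurious zero. We have not found this question in the literature. Its answer depends on the tails.

We call a coordinate light if all its exponential moments are finite, and heavy otherwise, so that even an exponential tail counts as heavy. We first prove that, for any lower set, an infinitely divisible spurious zero must have a cycle of heavy coordinates in its graph of dependent pairs. In particular, two coordinates may be arbitrary if the others are light. When all coordinates are light, this follows from the linear independence argument of \cite{Guella}, with Borel's theorem on exponentials of entire functions \cite{Borel} in place of the identifiability of Gaussian mixtures \cite{YS}. Heavy coordinates need an additional argument, in which their Fourier variables are placed at widely separated scales.

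We then show that a tail condition is necessary. For every $n\geq3$ and every lower set containing the Lancaster lattice, we construct a compound Poisson distribution on $\Z^{n}$ with zero interaction in which all pairs of coordinates are dependent. It can be given a finite exponential moment of any prescribed order.

These methods determine, for every symmetric partition lattice of order at least three, the least number of heavy coordinates of an infinitely divisible spurious zero. The number is three, except for a family that we call matching lattices, where it is four. For instance, it is three for the Streitberg interaction of $n\geq3$ variables and for the Lancaster interaction of $n=3$ or $n\geq5$ variables, but it is four for the Lancaster interaction of four variables.

Finally, we give three results that hold for every lower set $T$ and need no moments. The law of a L\'evy process is a spurious zero at no more than $\#T-2$ times. No stable distribution is a spurious zero. An infinitely divisible distribution with radial characteristic function has zero interaction only if it is Gaussian, which removes the growth hypothesis from Theorem 7.3 in \cite{Guella}. The last result uses work of Shulman \cite{Shulman} and Laczkovich \cite{Laczkovich} on addition theorems.

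Section \ref{prelim} fixes the notation and describes the dependence graph. Section \ref{light} treats distributions without heavy cycles, and Section \ref{poisson} constructs the compound Poisson examples. Section \ref{symmetric} contains the classification for symmetric lattices. L\'evy processes, stable distributions and radial functions are the subject of Section \ref{levy}.

\section{Interactions and dependence graphs}\label{prelim}

Throughout, $n\geq2$ and $[n]:=\{1,\ldots,n\}$. For $F\subseteq[n]$, the vector $t_{F}$ is obtained from $t\in\R^{n}$ by setting the coordinates outside $F$ to zero, and $\R^{F}$ is the space of such vectors. We identify $\R^{k}$ with $\R^{[k]}$ and write $\be_{1},\ldots,\be_{n}$ for the standard basis.

The lattice $\Pi_{n}$ of partitions of $[n]$ is ordered by refinement, with least element $\zero_{n}$ and greatest element $\one_{n}$. We write $i\sim_{\pi}j$ if $i$ and $j$ share a block of $\pi$. For a set $E$ of pairs, $\rho_{E}$ is the partition into the connected components of the graph $([n],E)$. For $k\leq n$ we regard $\Pi_{k}$ as a subset of $\Pi_{n}$ by adding singletons.

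\textbf{Interactions:} As in \cite{Guella}, a lower set is a set $T\subseteq\Pi_{n}$ containing $\zero_{n}$ and $\one_{n}$ such that $T^{-}:=T\setminus\{\one_{n}\}$ is closed under refinement. Let $\mu(\pi)$ be the value at $(\pi,\one_{n})$ of the M\"obius function of $T$, with $\mu(\pi):=0$ for $\pi\notin T$. For a probability measure $P$ on $\R^{n}$, let $P_{\pi}$ be the product of its marginals on the blocks of $\pi$. If $P$ has characteristic function $f$, then $P_{\pi}$ has characteristic function $f_{\pi}(t):=\prod_{F\in\pi}f(t_{F})$. The interaction and its Fourier transform are
\[
T[P]:=\sum_{\pi}\mu(\pi)P_{\pi},\qquad T[f]:=\sum_{\pi}\mu(\pi)f_{\pi}.
\]
A lower set invariant under permutations of $[n]$ is a symmetric partition lattice, and its order is one plus the largest block size occurring in $T^{-}$. The Streitberg lattice is $\Pi_{n}$. The Lancaster lattice $\Lambda_{n}^{n}$ consists of $\one_{n}$ and the partitions with a singleton block.

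For every $\sigma\in\Pi_{n}$ we have
\begin{equation}\label{upper}
\sum_{\pi\geq\sigma}\mu(\pi)=\ind[\sigma\notin T^{-}].
\end{equation}
For $\sigma\in T^{-}$ this is the M\"obius recursion, and otherwise $\one_{n}$ is the only element of $T$ above $\sigma$. Any vector-valued function $a$ on $\Pi_{n}$ can be written as $a(\pi)=\sum_{\tau\leq\pi}b(\tau)$, so Equation \ref{upper} gives the identity of Theorem 3.1 in \cite{Guella},
\begin{equation}\label{orth}
\sum_{\pi}\mu(\pi)a(\pi\wedge\sigma)=0,\qquad\sigma\in T^{-}.
\end{equation}
In particular, $T[P]=0$ if $P=P_{\sigma}$ for some $\sigma\in T^{-}$.

\begin{definition}
A probability measure $P$ is a spurious zero of $T$ if $T[P]=0$ and $P\neq P_{\sigma}$ for every $\sigma\in T^{-}$.
\end{definition}

We need one more consequence of Equation \ref{upper}. Given $f$ and $k\leq n$, define functions $K_{\tau}$ on $\R^{k}$, for $\tau\in\Pi_{k}$, by the relations $f_{\tau}=\sum_{\tau'\leq\tau}K_{\tau'}$. On $\R^{k}$ we then have $f_{\pi}=\sum_{\tau\in\Pi_{k},\,\tau\leq\pi}K_{\tau}$ for every $\pi\in\Pi_{n}$, and hence
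\begin{equation}\label{cumulant}
\sum_{\pi\geq\sigma}\mu(\pi)f_{\pi}(t)=\sum_{\substack{\tau\in\Pi_{k}\\ \sigma\vee\tau\notin T^{-}}}K_{\tau}(t),\qquad t\in\R^{k},\quad\sigma\in\Pi_{n}.
\end{equation}
For $k=n$ and $\sigma=\zero_{n}$, this reads $T[f]=\sum_{\tau\notin T^{-}}K_{\tau}$.

\textbf{Dependence graphs:} Let $X$ have an infinitely divisible law $P$. By the L\'evy--Khintchine formula \cite[Theorem 8.1]{Sato}, $f(t)=\mathbb{E}e^{\ii\langle t,X\rangle}=e^{\psi(t)}$, where
\[
\psi(t)=\ii\langle\gamma,t\rangle-\frac12\langle\Gamma t,t\rangle+\int\left(e^{\ii\langle t,x\rangle}-1-\ii\langle t,x\rangle\ind[\|x\|\leq1]\right)d\nu(x),
\]
$\Gamma$ is positive semidefinite and $\nu$ is the L\'evy measure. Thus $f_{\pi}=e^{\psi_{\pi}}$ with $\psi_{\pi}(t):=\sum_{F\in\pi}\psi(t_{F})$. For disjoint $A,B\subseteq[n]$, put
\begin{equation}\label{delta}
\begin{aligned}
\Delta_{A,B}(t)&:=\psi(t_{A\cup B})-\psi(t_{A})-\psi(t_{B})\\
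&=-\langle\Gamma t_{A},t_{B}\rangle+\int(e^{\ii\langle t_{A},x\rangle}-1)(e^{\ii\langle t_{B},x\rangle}-1)\,d\nu(x).
\end{aligned}
\end{equation}
We omit the braces around singletons, and for $e=\{i,j\}$ we write $u_{e}=u_{ij}:=\exp(\Delta_{i,j})-1$.

The dependence graph $G$ has vertex set $[n]$, and $\{i,j\}$ is an edge if $\Gamma_{ij}\neq0$ or $\nu\{x_{i}x_{j}\neq0\}>0$. We write $G[A]$ for the subgraph induced on $A$, and $\rho$ for the partition into the components of $G$. Relations $(i)$ and $(iv)$ below are the classical independence criterion, see \cite{Pierre}.

\begin{lemma}\label{edges}
There is $\eta>0$ such that the following hold.
\begin{enumerate}
\item[$(i)$] If no edge joins $A$ to $B$, then $\Delta_{A,B}=0$.
\item[$(ii)$] If $\{i,j\}$ is an edge and $0<|a|,|b|\leq\eta$, then $\Delta_{i,j}$ and $u_{ij}$ are nonzero at one at least of the points $a\be_{i}\pm b\be_{j}$.
\item[$(iii)$] If $j\notin C$ has a neighbor in $C$, then for almost every $t\in\R^{C}$ and every $0<b\leq\eta$, at least one of the numbers $\Delta_{C,j}(t\pm b\be_{j})$ is nonzero.
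\item[$(iv)$] $P=P_{\pi}$ if and only if $\pi\geq\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
Relation $(i)$ is immediate from Equation \ref{delta}. Choose $\eta$ so small that $|\Delta_{i,j}|<1$ on $[-\eta,\eta]^{n}$ for all $i\neq j$, and that the set $B_{ij}:=\{0<|x_{i}|,|x_{j}|<1/\eta\}$ has positive $\nu$-measure whenever $\{x_{i}x_{j}\neq0\}$ does. On this cube, $\Delta_{i,j}$ and $u_{ij}$ have the same zeros.

Let $j\notin C$ have a neighbor in $C$, and let $t\in\R^{C}$. If $\nu\{x_{C}\neq0,\ x_{j}\neq0\}=0$, then $\Delta_{C,j}(t+b\be_{j})=-b\langle\Gamma t,\be_{j}\rangle$, and this linear form in $t$ is nonzero. This gives $(ii)$ and $(iii)$ in that case. Otherwise $\nu(B_{ij})>0$ for some $i\in C$, and we use
\[
\operatorname{Re}\left[\Delta_{C,j}(t+b\be_{j})+\Delta_{C,j}(t-b\be_{j})\right]=2\int(1-\cos\langle t,x\rangle)(1-\cos bx_{j})\,d\nu(x).
\]
If $C=\{i\}$ and $t=a\be_{i}$, the integrand is positive on $B_{ij}$. For general $C$, Fubini's theorem shows that for almost every $t$ we have $\cos\langle t,x\rangle\neq1$ at $\nu$-almost every $x\in B_{ij}$. This proves $(ii)$ and $(iii)$.

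Finally, $P=P_{\pi}$ is equivalent to $\psi=\psi_{\pi}$. This holds by $(i)$ if $\pi\geq\rho$, and fails by $(ii)$ if $\pi$ separates the ends of an edge.
\end{proof}

Hence the edges of $G$ are the dependent pairs of coordinates, and an infinitely divisible $P$ is a spurious zero of $T$ exactly when $T[P]=0$ and $\rho\notin T^{-}$.

\section{Distributions without heavy cycles}\label{light}

In this section $P$ is infinitely divisible. An index $i$ is light if $\mathbb{E}e^{R|X_{i}|}<\infty$ for every $R>0$, and heavy otherwise. The sets of light and heavy indices are denoted by $L$ and $H$.

We use Borel's theorem in the following form, see \cite{Borel} and \cite[Chapter VII, \S1]{Lang}: if $g_{1},\ldots,g_{d}$ are distinct entire functions vanishing at the origin, then $e^{g_{1}},\ldots,e^{g_{d}}$ are linearly independent over $\mathbb{C}$. It also holds in several variables, as one sees by restricting to the line through the origin and a point where the $g_{j}$ take distinct values.

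The heavy variables cannot be continued to the whole complex plane. The next definition describes the real points at which we evaluate them.

\begin{definition}
The one-point space $\R^{0}$ is the only large subset of itself. A set $S\subseteq\R^{r}$ is large if there is a large set $S'\subseteq\R^{r-1}$ such that, for each $s'\in S'$, we have $(s',a)\in S$ for all sufficiently small $a\neq0$.
\end{definition}

By induction, large sets are nonempty and closed under finite intersections, and they include $(\R\setminus\{0\})^{r}$ and all neighborhoods of the origin. Also, if a continuous function on $\R^{r}$ has no zero on a large subset of $\R^{h}$, where $h\leq r$, then it has no zero on a large subset of $\R^{r}$.

\begin{lemma}\label{polynomial}
Let $E$ be a set of edges of $G$ inside $[r]$ such that each vertex is the larger end of at most one edge in $E$. Let $p$ be a nonzero polynomial with variables indexed by $E$, of degree at most one in each variable. Then every large set $S\subseteq\R^{r}$ contains a point $s$ with $p((u_{e}(s))_{e\in E})\neq0$.
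\end{lemma}

\begin{proof}
We use induction on $r$, the case $r=0$ being trivial. Take $S'$ as in the definition, and shrink it so that all coordinates of its points have modulus in $(0,\eta]$. If no edge of $E$ contains $r$, apply the induction hypothesis to $S'$. Otherwise exactly one edge $e$ does, and we write $p=p_{0}+u_{e}p_{1}$, where $p_{0}$ and $p_{1}$ involve only the other edges.

If $p_{0}$ is not the zero polynomial, choose $s'\in S'$ where its value is nonzero. Since $u_{e}(s',0)=0$, any sufficiently small $s_{r}\neq0$ works. If $p_{0}=0$, choose $s'\in S'$ where the value of $p_{1}$ is nonzero, and then choose a small $s_{r}$ with $u_{e}(s',s_{r})\neq0$ by Lemma \ref{edges}$(ii)$.
\end{proof}

The following lemma removes the light variables from the equation $T[f]=0$.

\begin{lemma}\label{borel}
Let $T$ be a lower set with $T[P]=0$. Suppose that $H=[r]$ and that every component of $G[H]$ consists of consecutive integers. Let $\mathcal{V}$ be the algebra of functions of $\pi\in\Pi_{n}$ generated by the constants and by the following indicators:
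\begin{enumerate}
\item[$(a)$] $\ind[i\sim_{\pi}j]$, where $\{i,j\}$ is an edge of $G[L]$;
\item[$(b)$] $\ind[i\sim_{\pi}h\text{ for some }h\in N]$, where $i\in L$ and $N$ is an initial segment of the increasing list of neighbors of $i$ in one component of $G[H]$.
\end{enumerate}
Then there is a large set $S\subseteq\R^{r}$ such that
\[
\sum_{\pi}\mu(\pi)\chi(\pi)f_{\pi}(s)=0,\qquad s\in S,\quad\chi\in\mathcal{V}.
\]
\end{lemma}

\begin{proof}
By H\"older's inequality and Theorem 25.3 in \cite{Sato}, we have $\int_{\|x\|>1}e^{R\|x_{L}\|}d\nu(x)<\infty$ for all $R$. Hence, for fixed $s\in\R^{H}$, the function
\[
g_{\pi}^{s}(z):=\psi_{\pi}(s+z)-\psi_{\pi}(s),\qquad z\in\R^{L},
\]
extends to an entire function on $\mathbb{C}^{L}$ that vanishes at the origin. The identity $\sum_{\pi}\mu(\pi)f_{\pi}(s)\exp g_{\pi}^{s}(z)=0$ extends as well. By Borel's theorem, the numbers $\mu(\pi)f_{\pi}(s)$ sum to zero over each fiber of the map $\pi\mapsto g_{\pi}^{s}$. It therefore suffices to show that each generator of $\mathcal{V}$ is constant on these fibers, for all $s$ in a large set.

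For a generator of type $(a)$, choose $a,b$ with $\Delta_{i,j}(a\be_{i}+b\be_{j})\neq0$ and consider
\[
g_{\pi}^{s}(a\be_{i}+b\be_{j})-g_{\pi}^{s}(a\be_{i})-g_{\pi}^{s}(b\be_{j}).
\]
This is zero if $i\not\sim_{\pi}j$. If $i\sim_{\pi}j$, it tends to $\Delta_{i,j}(a\be_{i}+b\be_{j})$ as $s\to0$. So $g_{\pi}^{s}$ determines $\ind[i\sim_{\pi}j]$ for all $s$ near the origin.

For a generator of type $(b)$, define a continuous function on $\R^{H}$ by
\[
\phi(s):=\left(\Delta_{H,i}(s+\eta\be_{i}),\ \Delta_{H,i}(s-\eta\be_{i})\right)\in\mathbb{C}^{2}.
\]
If $D$ is the set of heavy indices in the block of $\pi$ containing $i$, the entries of $\phi(s_{D})$ are $g_{\pi}^{s}(\pm\eta\be_{i})-\psi(\pm\eta\be_{i})$. Thus we only need to prove that $\phi(s_{D})\neq\phi(s_{D'})$ on a large set whenever $D\subseteq H$ meets $N$ and $D'\subseteq H$ does not.

Let $N_{i}$ be the set of all heavy neighbors of $i$. For $\nu$-almost every $x$ with $x_{i}\neq0$, the support of $x_{H}$ lies in $N_{i}$ and in a single component of $G[H]$. Equation \ref{delta} then gives
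\[
\phi(s)=\sum_{C}\phi(s_{C\cap N_{i}}),
\]
where $C$ runs over the components of $G[H]$. Put $h:=\min(D\cap N)$. Since $N$ is an initial segment and the components are intervals, for $s\in\R^{h}$ we obtain
\[
\phi(s_{D})-\phi(s_{D'})=v(s_{1},\ldots,s_{h-1})+\phi(s_{h}\be_{h}),
\]
where $v$ is the contribution of the earlier components. The vector $\phi(s_{h}\be_{h})$ tends to zero with $s_{h}$, and it is nonzero for $0<|s_{h}|\leq\eta$ by Lemma \ref{edges}$(ii)$. Whether or not $v(s_{1},\ldots,s_{h-1})$ is zero, the sum is therefore nonzero for all sufficiently small $s_{h}\neq0$. So $\phi(s_{D})\neq\phi(s_{D'})$ on a large subset of $\R^{h}$, and by continuity on a large subset of $\R^{r}$.
\end{proof}

\begin{theorem}\label{forest}
Let $P$ be an infinitely divisible distribution on $\R^{n}$ such that $G[H]$ has no cycle, as is the case when at most two coordinates are heavy. For every lower set $T\subseteq\Pi_{n}$, we have $T[P]=0$ if and only if $P=P_{\pi}$ for some $\pi\in T^{-}$.
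\end{theorem}

\begin{proof}
Assume that $T[P]=0$. We must show that $\rho\in T^{-}$. Relabel the indices, in both $P$ and $T$, so that $H=[r]$, each tree of $G[H]$ is an interval, and each heavy vertex has at most one smaller neighbor. Let $E$ be the edge set of $G[H]$.

Let $\sigma$ be the partition generated by the edges of $G[L]$ and by the edges from each light vertex to its first neighbor in each tree to which it is adjacent. Then $\ind[\pi\geq\sigma]$ belongs to $\mathcal{V}$, and $\sigma\vee\rho_{E}=\rho$.

As $G[H]$ has no triangle, $\nu$-almost every $x$ has at most two nonzero heavy coordinates. The L\'evy--Khintchine formula gives $\psi(s)=\psi_{\zero_{n}}(s)+\sum_{\{i,j\}\in E}\Delta_{i,j}(s)$ on $\R^{H}$. Applying this to each block, we get
\[
f_{\pi}(s)=f_{\zero_{n}}(s)\prod_{\{i,j\}\in E}\left(1+u_{ij}(s)\ind[i\sim_{\pi}j]\right),\qquad s\in\R^{H}.
\]
We expand the product and apply Lemma \ref{borel} with $\chi(\pi)=\ind[\pi\geq\sigma]$. Since $f_{\zero_{n}}$ has no zeros, Equation \ref{upper} yields
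\[
\sum_{E'\subseteq E}\ind[\sigma\vee\rho_{E'}\notin T^{-}]\prod_{e\in E'}u_{e}(s)=0
\]
on a large set. By Lemma \ref{polynomial}, every coefficient is zero. The coefficient of $E'=E$ is $\ind[\rho\notin T^{-}]$.
\end{proof}

\section{Compound Poisson distributions with zero interaction}\label{poisson}

If $T$ contains the Lancaster lattice, subtracting $T[Q]$ from a probability measure $Q$ removes its interaction and keeps its proper marginals. We look for a compound Poisson $Q$ for which $Q-T[Q]$ is again compound Poisson. To control its convolution logarithm pointwise we use a weighted convolution algebra, a device familiar from \cite{CNW}.

For $0<q<1$, let $w(x):=q^{|x|}(1+|x|)^{-2}$ on $\Z$. Note that $w(0)=1$ and $\sum_{x}(1+|x|)^{-2}<3$. Let $\alpha$ and $\beta$ be the probability mass functions proportional to $w$ on $\Z$ and on the positive integers, respectively, and put $\check\beta(x):=\beta(-x)$. Then $\alpha\geq w/3$, and $\beta+\check\beta\geq w/3$ away from zero.

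\begin{lemma}\label{weights}
We have $w*w\leq24w$ and $\alpha*\alpha\leq24\alpha$. Moreover,
\[
(\beta*\check\beta)(x)\leq q\,(\beta+\check\beta)(x),\qquad x\neq0.
\]
\end{lemma}

\begin{proof}
One of $1+|y|$ and $1+|x-y|$ is at least $(1+|x|)/2$, so
\[
w(y)w(x-y)\leq4w(x)\left[(1+|y|)^{-2}+(1+|x-y|)^{-2}\right].
\]
Summing over $y$ gives the first inequality, and the second follows because $\sum_{x}w(x)\geq1$. For $x>0$ we have $(\beta*\check\beta)(x)=\sum_{y\geq1}\beta(x+y)\beta(y)\leq q\beta(x)$, and $\beta*\check\beta$ is even.
\end{proof}

The last inequality supplies the positivity that we need. It resembles the inequality $f\geq f*f$ of \cite{CJLL}, whose solutions of critical mass have infinite first moment. Here the two factors have opposite drifts and the origin is exempt, which permits exponential tails.

Put $W(x):=\prod_{i=1}^{n}w(x_{i})$, and let $\mathcal{A}$ be the space of real signed measures $m$ on $\Z^{n}$ with
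\[
\|m\|:=24^{n}\sup_{x}|m(x)|/W(x)<\infty.
\]
By Lemma \ref{weights}, it is a commutative Banach algebra under convolution, whose unit is the Dirac measure $\delta$ at the origin. Let $m_{F}$ be the image of $m$ under $x\mapsto x_{F}$. The maps $m\mapsto m_{F}$ and the total mass are continuous algebra homomorphisms. If $\ell\in\mathcal{A}$ has total mass zero and is nonnegative away from the origin, then $\exp(\ell)$ is the compound Poisson distribution whose L\'evy measure is the restriction of $\ell$ to $\Z^{n}\setminus\{0\}$.

\begin{theorem}\label{example}
Let $n\geq3$, let $T\subseteq\Pi_{n}$ be a lower set containing $\Lambda_{n}^{n}$, and let $R>0$. There is a compound Poisson distribution $P$ on $\Z^{n}$ such that $T[P]=0$, $\int e^{R\|x\|}dP(x)<\infty$, and the L\'evy measure charges every point of $\Z^{n}\setminus\{0\}$. In particular, every two coordinates are dependent, and $P$ is a spurious zero of $T$.
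\end{theorem}

\begin{proof}
Fix $q\leq e^{-R}$ with $24^{n-3}q\leq1/2$. Call $x\in\Z^{n}$ full if none of its coordinates is zero. Let $\theta$ be the restriction of $W$ to the points that are not full, and let
\[
\lambda:=\alpha\times\delta_{0}\times\beta\times\alpha^{\times(n-3)}+\delta_{0}\times\alpha\times\check\beta\times\alpha^{\times(n-3)}.
\]
Both measures belong to $\mathcal{A}$ and vanish at full points. For $\varepsilon>0$, put
\[
\tilde\lambda:=\lambda-2\delta,\qquad\ell:=\varepsilon^{2}\tilde\lambda+\varepsilon^{3}\left(\theta-\theta(\Z^{n})\delta\right),\qquad Q:=\exp(\ell),\qquad Z:=T[Q].
\]
We show that $P:=Q-Z$ has the stated properties when $\varepsilon$ is small. All error terms below refer to the norm of $\mathcal{A}$, with $q$ fixed.

First we expand $Z$. Let $\sigma_{i}\in T^{-}$ have the blocks $\{i\}$ and $[n]\setminus\{i\}$. If $i\notin F$, then $(Q_{\pi})_{F}$ depends only on $\pi\wedge\sigma_{i}$. By Equation \ref{orth},
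\begin{equation}\label{marginals}
Z_{F}=0\quad\text{for every }F\subsetneq[n],
\end{equation}
and in particular $Z$ has total mass zero. Next, $Q_{\pi}=\exp(\sum_{F\in\pi}\ell_{F})$. When we insert the exponential series in $Z=\sum_{\pi}\mu(\pi)Q_{\pi}$, the constant terms cancel by Equation \ref{upper}. The linear terms also cancel. Indeed, $\ell$ is a sum of elements $\ell^{i}\in\mathcal{A}$ of mass zero supported on $\{x_{i}=0\}$, and $\sum_{F\in\pi}\ell^{i}_{F}$ depends only on $\pi\wedge\sigma_{i}$. Therefore
\[
Z=\varepsilon^{4}Z_{0}+O(\varepsilon^{5}),\qquad Z_{0}:=\frac12\sum_{\pi}\mu(\pi)\sum_{F,F'\in\pi}\tilde\lambda_{F}*\tilde\lambda_{F'}.
\]

Now let $x$ be full. Only the terms with $F\cup F'=[n]$ contribute to $Z_{0}(x)$, and every partition in $T$ with two blocks has $\mu=-1$. Hence
\[
Z_{0}(x)=\frac12(\lambda*\lambda)(x)-\sum_{\{F,F^{c}\}\in T}\lambda_{F}(x_{F})\lambda_{F^{c}}(x_{F^{c}}).
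\]
Put $B(x):=(\beta+\check\beta)(x_{3})\prod_{j\neq3}\alpha(x_{j})$. All terms of the last sum are nonnegative, and those of $\sigma_{1}$ and $\sigma_{2}$ add up to $B(x)$. In $\lambda*\lambda$ only the cross terms charge $x$, so Lemma \ref{weights} gives
\[
\frac12(\lambda*\lambda)(x)=\alpha(x_{1})\alpha(x_{2})(\beta*\check\beta)(x_{3})\prod_{j\geq4}(\alpha*\alpha)(x_{j})\leq24^{n-3}qB(x)\leq\frac12B(x).
\]
Consequently
\begin{equation}\label{negative}
-Z_{0}(x)\geq\frac{1}{2\cdot3^{n}}W(x)\quad\text{for every full }x.
\end{equation}

For small $\varepsilon$ the logarithmic series converges, and we can write
\[
P=Q*(\delta-Z*\exp(-\ell))=\exp(\ell'),
\]
where
\[
\ell':=\ell+\log(\delta-Z*\exp(-\ell))=\ell-\varepsilon^{4}Z_{0}+O(\varepsilon^{5}).
\]
The measure $\ell'$ has total mass zero because $\ell$ and $Z$ do. By Equation \ref{negative} and the definition of $\theta$, there is a constant $M$, independent of $x$ and of small $\varepsilon$, such that
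\[
\frac{\ell'(x)}{W(x)}\geq
\begin{cases}
\varepsilon^{4}/(2\cdot3^{n})-M\varepsilon^{5},&\text{if $x$ is full},\\
\varepsilon^{3}-M\varepsilon^{4},&\text{if $x\neq0$ is not full}.
\end{cases}
\]
Both bounds are positive for small $\varepsilon$, so $P$ is compound Poisson and its L\'evy measure charges every nonzero point. Since $P\in\mathcal{A}$ and $q\leq e^{-R}$, the exponential moment is finite.

Finally, Equation \ref{marginals} gives $P_{\pi}=Q_{\pi}$ for every $\pi\neq\one_{n}$. Thus $T[P]=T[Q]-Z=0$.
\end{proof}

Convolution with $N(0,I)$ multiplies every $f_{\pi}$ by the same factor and leaves $G$ unchanged. So there are also infinitely divisible spurious zeros with a smooth positive density.

\section{Heavy coordinates and symmetric partition lattices}\label{symmetric}

Let $\hv(T)$ be the least number of heavy coordinates of an infinitely divisible spurious zero of $T$, with $\hv(T):=\infty$ if there is none. By Theorem \ref{forest}, $\hv(T)\geq3$ for every lower set. In this section we compute this number for all symmetric partition lattices.

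For $1\leq m\leq n/2$, define the matching lattice
\[
M_{m}^{n}:=\Big\{\pi\in\Pi_{n}:\ \sum_{F\in\pi}\lfloor|F|/2\rfloor<m\Big\}\cup\{\one_{n}\}.
\]
A partition lies outside $(M_{m}^{n})^{-}$ exactly when $m$ disjoint pairs can be placed inside its blocks. This is a symmetric partition lattice of order $2m$. In particular, $M_{1}^{n}=\{\zero_{n},\one_{n}\}$ is the only symmetric partition lattice of order two, and $M_{2}^{4}=\Lambda_{4}^{4}$.

We begin by moving the examples of Theorem \ref{example} to other lattices without adding heavy coordinates.

\begin{lemma}\label{gluing}
Let $2\leq k\leq n$, let $T\subseteq\Pi_{n}$ and $U\subseteq\Pi_{k}$ be lower sets, and let $E$ be a set of pairs in $[n]$ such that
\begin{enumerate}
\item[$(i)$] for $\tau\in\Pi_{k}$, we have $\rho_{E}\vee\tau\in T^{-}$ if and only if $\tau\in U^{-}$;
\item[$(ii)$] $\rho_{E'}\vee\one_{k}\in T^{-}$ for every $E'\subsetneq E$.
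\end{enumerate}
Let $Y$ be an infinitely divisible vector in $\R^{k}$ with connected dependence graph and zero $U$-interaction. Let $N_{ij}$ be Poisson variables of mean one, independent of each other and of $Y$. Then the law of
\[
X:=Y+\sum_{\{i,j\}\in E}N_{ij}(\be_{i}+\be_{j})
\]
is an infinitely divisible spurious zero of $T$ with at most $k$ heavy coordinates.
\end{lemma}

\begin{proof}
Let $f^{Y}$ and $f^{N}$ be the characteristic functions on $\R^{n}$ of the two summands, and put $v_{ij}(t):=\exp[(e^{\ii t_{i}}-1)(e^{\ii t_{j}}-1)]-1$. The characteristic function $f$ of $X$ satisfies
\[
f_{\pi}=f_{\pi}^{Y}f_{\zero_{n}}^{N}\prod_{\{i,j\}\in E}\left(1+v_{ij}\ind[i\sim_{\pi}j]\right).
\]
Since $f_{\pi}^{Y}$ depends only on $t_{[k]}$, Equation \ref{cumulant} applied to $f^{Y}$ gives
\[
T[f]=f_{\zero_{n}}^{N}\sum_{E'\subseteq E}\Big(\prod_{e\in E'}v_{e}\Big)\sum_{\substack{\tau\in\Pi_{k}\\ \rho_{E'}\vee\tau\notin T^{-}}}K_{\tau}^{Y}.
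\]
The inner sum is empty for $E'\neq E$ by $(ii)$. For $E'=E$ it is $U[f^{Y}]=0$ by $(i)$. The components of the dependence graph of $X$ form the partition $\rho_{E}\vee\one_{k}$, which is not in $T^{-}$. The coordinates outside $[k]$ are Poisson or zero, hence light.
\end{proof}

For matching lattices, a parity argument also rules out a single heavy triangle.

\begin{lemma}\label{matching}
For $1\leq m\leq n/2$, we have $\hv(M_{m}^{n})\geq4$.
\end{lemma}

\begin{proof}
Put $T=M_{m}^{n}$, and suppose that the law of $X$ is an infinitely divisible spurious zero with at most three heavy coordinates. For every $A\subseteq[n]$, the law of $X_{A}$ has zero interaction, since the Fourier transform of that interaction is $T[f](t_{A})$. Choose a minimal $A$ for which this law is still a spurious zero, and replace $X$ by $X_{A}$.

Every component of $G[A]$ has a vertex whose deletion leaves it connected or empty. Such a deletion does not change $\sum_{F\in\rho}\lfloor|F|/2\rfloor$ if the component has odd size, and lowers it by one otherwise. By minimality, all components of $G[A]$ have even size and $|A|=2m$. Hence a refinement of $\rho$ lies outside $T^{-}$ exactly when all its blocks in $A$ have even size.

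By Theorem \ref{forest}, $H$ is a triangle in $A$. As $T$ is symmetric, we may label its vertices $1,2,3$ in any order. Call a component of $G[A\setminus H]$ of odd size a piece. Every piece has a neighbor in $H$. Let $\sigma$ be the partition obtained from the components of $G[L]$ and the singletons of $H$ by attaching each piece to its first neighbor in $H$. Then $\ind[\pi\geq\sigma]$ belongs to the algebra $\mathcal{V}$ of Lemma \ref{borel}. For $\omega\in\Pi_{n}$, define on $\R^{3}$
\[
\Theta(\omega):=\sum_{\pi\geq\omega}\mu(\pi)f_{\pi}=\sum_{\substack{\tau\in\Pi_{3}\\ \omega\vee\tau\notin T^{-}}}K_{\tau},
\]
so that $\Theta(\sigma)=0$ on a large set. We index $K_{\tau}$ by the nonsingleton block of $\tau$. Then $K_{ab}=f_{\zero_{n}}u_{ab}$, and $K_{123}=f-f_{\zero_{n}}(1+u_{12}+u_{13}+u_{23})$ vanishes when $s_{3}=0$.

The vertices $1,2,3$ lie in distinct blocks of $\sigma$, and all other blocks in $A$ have even size. If these three blocks had even size, we would get $\Theta(\sigma)=f$, which has no zeros. As $|A|$ is even, exactly two of them have odd size. Write $H=\{a,b,c\}$, where $c$ belongs to the even one. Then
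\[
\Theta(\sigma)=K_{123}+K_{ab}.
\]
If $c=3$, letting $s_{3}\to0$ shows that $u_{12}$ vanishes on a large subset of $\R^{2}$, contrary to Lemma \ref{polynomial}. So $c\leq2$. If every piece adjacent to $c$ had no other neighbor in $H$, we could move $c$ to the last position, keeping the order of $a$ and $b$, without changing $\sigma$. This would return us to the case $c=3$.

Thus some piece $C$ is adjacent to $c$ and to another vertex of $H$. Since $c\leq2$, its first two neighbors $h<h'$ in $H$ include $c$, and we may assume that $\{h,h'\}=\{a,c\}$. Define $\sigma'$ as $\sigma$, but with $C$ attached to $h'$. Choose $i,i'\in C$ adjacent to $h,h'$ respectively, and let $N\subseteq\{h,h'\}$ be the set of heavy neighbors of $i'$ not exceeding $h'$. Multiplying
\[
\left(1-\ind[i\sim_{\pi}h]\right)\ind[i'\sim_{\pi}j\text{ for some }j\in N]
\]
by the indicators of the light edges and of the attachments of the other pieces, we obtain $\ind[\pi\geq\sigma']-\ind[\pi\geq\sigma\vee\sigma']$. This function therefore belongs to $\mathcal{V}$.

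In $\sigma'$ the odd blocks in $A$ are those of $b$ and $c$. In $\sigma\vee\sigma'$ they are the block of $b$ and the common block of $a$ and $c$. By Lemma \ref{borel}, on a large set,
\[
0=\Theta(\sigma')-\Theta(\sigma\vee\sigma')=(K_{123}+K_{bc})-(K_{123}+K_{ab}+K_{bc})=-f_{\zero_{n}}u_{ab}.
\]
This again contradicts Lemma \ref{polynomial}.
\end{proof}

\begin{theorem}\label{classification}
For every symmetric partition lattice $T\subseteq\Pi_{n}$,
\[
\hv(T)=
\begin{cases}
\infty,&\text{if }T=\{\zero_{n},\one_{n}\},\\
4,&\text{if }T=M_{m}^{n}\text{ with }2\leq m\leq n/2,\\
3,&\text{otherwise}.
\end{cases}
\]
In the last two cases, for every $R>0$ the minimum is attained by a compound Poisson distribution $P$ on $\Z^{n}$ with $\int e^{R\|x\|}dP(x)<\infty$.
\end{theorem}

\begin{proof}
In the first case $T[P]=P-P_{\zero_{n}}$, which has no spurious zeros. In the other cases the lower bounds are Lemma \ref{matching} and Theorem \ref{forest}. For the upper bounds we apply Lemma \ref{gluing} with $Y$ given by Theorem \ref{example}. The resulting law is compound Poisson and has the required exponential moment.

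If $T=M_{m}^{n}$ with $m\geq2$, take $k=4$, $U=\Lambda_{4}^{4}=M_{2}^{4}$ and $E=\{\{2j-1,2j\}:3\leq j\leq m\}$. Both hypotheses of the lemma follow from the definition of $M_{m}^{n}$.

Now let $T$ be a symmetric partition lattice that is not a matching lattice. Suppose that all minimal elements of $\Pi_{n}\setminus T^{-}$ had blocks of size at most two. By symmetry and minimality, they would be precisely the partitions with $m$ pairs and $n-2m$ singletons, for a single $m$, and we would have $T=M_{m}^{n}$. So some minimal element $\sigma$ has a block of size at least three, and by symmetry we may assume that this block contains $1,2,3$.

Extend the edges $\{1,2\}$ and $\{1,3\}$ to a forest whose components are the blocks of $\sigma$, and let $E$ be the set of added edges. Then $\rho_{E}\vee\one_{3}=\sigma$. For any other choice of $E'\subseteq E$ and $\tau\in\Pi_{3}$, the partition $\rho_{E'}\vee\tau$ refines $\sigma$ and is generated by at most $|E|+1$ edges. It is thus strictly finer than $\sigma$ and belongs to $T^{-}$. Hence the lemma applies with $k=3$ and $U=\Pi_{3}$.
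\end{proof}

We can read off the answer for the families $\Lambda_{k}^{n}$, $\Sigma_{k}^{n}$ and $J_{k}^{n}$ of \cite{Guella}, all of order $k$. Besides $\one_{n}$, they consist respectively of the partitions with fewer than $k$ indices in nonsingleton blocks, those with at least $n-k+2$ blocks, and those whose blocks have size less than $k$. We have $\Lambda_{4}^{n}=M_{2}^{n}$, so $\hv(\Lambda_{4}^{n})=4$. Every other member with $3\leq k\leq n$ has $\hv=3$. Indeed, for $m\geq2$ the lattices $\Sigma_{2m}^{n}$ and $J_{2m}^{n}$ contain the partitions with block sizes $(2^{m},1^{n-2m})$, which $M_{m}^{n}$ omits. For $m\geq3$, the lattice $\Lambda_{2m}^{n}$ omits those with block sizes $(3,3,2^{m-3},1^{n-2m})$, which $M_{m}^{n}$ contains.

We have not determined $\hv(T)$ for all nonsymmetric lower sets, nor whether Theorem \ref{forest} remains true when $G[H]$ is only assumed to have no triangle.

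\section{L\'evy processes, stable distributions and radial functions}\label{levy}

In this section $T\subseteq\Pi_{n}$ is an arbitrary lower set, and no moment is assumed to be finite. For an infinitely divisible $P$ and $y>0$, let $P^{*y}$ have characteristic function $e^{y\psi}$. It is the law at time $y$ of the associated L\'evy process, and its dependence graph does not depend on $y$.

\begin{lemma}\label{point}
Every open neighborhood $V$ of the origin contains a point $t$ such that $\psi_{\pi}(t)\neq\psi(t)$ for all $\pi\not\geq\rho$.
\end{lemma}

\begin{proof}
Label the vertices so that each $[j]$ meets every component of $G$ in a connected or empty set. By induction on $j$, we find $t\in V\cap\R^{j}$ with $\psi_{\pi}(t)\neq\psi(t)$ whenever $\pi$ separates the ends of an edge inside $[j]$. These are open conditions on $t$, and for $j=1$ there are none.

Suppose that $t$ works for $j-1$, and let $C$ be the part of the component of $j$ that lies in $[j-1]$. If $C$ is empty, the same $t$ works for $j$. Otherwise, by Lemma \ref{edges}$(iii)$, we can perturb $t$ and choose a small $b$ so that $t':=t+b\be_{j}$ lies in $V$, satisfies the previous inequalities, and has $\Delta_{C,j}(t')\neq0$. Let $\pi$ separate the ends of an edge inside $[j]$, but of none inside $[j-1]$. Then $C$ lies in one block of $\pi$ and $j$ in another, so Lemma \ref{edges}$(i)$ gives $\psi(t')-\psi_{\pi}(t')=\Delta_{C,j}(t')\neq0$.
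\end{proof}

\begin{theorem}\label{times}
Let $P$ be infinitely divisible, with $P\neq P_{\pi}$ for every $\pi\in T^{-}$. Then $T[P^{*y}]=0$ for at most $\#T-2$ values of $y>0$.
\end{theorem}

\begin{proof}
Suppose otherwise, and put $N:=\#T$. Since $\sum_{\pi}\mu(\pi)=0$, there are $0=y_{1}<\ldots<y_{N}$ such that
\begin{equation}\label{system}
\sum_{\pi\in T}\mu(\pi)e^{y_{a}\psi_{\pi}(t)}=0,\qquad t\in\R^{n},\quad1\leq a\leq N.
\end{equation}
For $d\leq N$, the quotient of $\det(e^{y_{a}z_{b}})_{a,b\leq d}$ by $\prod_{a<b\leq d}(z_{b}-z_{a})$ is an entire function of $z\in\mathbb{C}^{d}$. Its value at the origin is $\prod_{a<b\leq d}(y_{b}-y_{a})/\prod_{j<d}j!\neq0$. So there is $\varepsilon>0$ such that these determinants are nonzero whenever the $z_{b}$ are distinct and of modulus less than $\varepsilon$.

Choose $t$ as in Lemma \ref{point} with $|\psi_{\pi}(t)|<\varepsilon$ for all $\pi$. Let $z_{1}=\psi(t),z_{2},\ldots,z_{d}$ be the distinct values of $\psi_{\pi}(t)$ for $\pi\in T$. After equal exponents are collected, the first $d$ relations in Equation \ref{system} force every coefficient to be zero. But no element of $T^{-}$ lies above $\rho$, so the coefficient belonging to $z_{1}$ is $\mu(\one_{n})=1$, a contradiction.
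\end{proof}

\begin{corollary}\label{stable}
Let $P$ be a stable distribution on $\R^{n}$, of any index in $(0,2]$ and not necessarily symmetric. Then $T[P]=0$ if and only if $P=P_{\pi}$ for some $\pi\in T^{-}$.
\end{corollary}

\begin{proof}
For every $y>0$ there are $a>0$ and $b\in\R^{n}$ with $e^{y\psi(t)}=e^{\ii\langle b,t\rangle}f(at)$. The Fourier transform of $T[P^{*y}]$ is then $e^{\ii\langle b,t\rangle}T[f](at)$. So $T[P]=0$ implies $T[P^{*y}]=0$ for all $y>0$, and Theorem \ref{times} applies.
\end{proof}

For radial functions we use Theorem 1 in \cite{Laczkovich}, which refines a theorem of Shulman \cite{Shulman}. For the semigroup $[0,\infty)$ it says the following. Let $\varphi:[0,\infty)\to\mathbb{C}$ be continuous, and suppose that $\varphi(s_{1}+\ldots+s_{n})$ is a finite sum of products $v(s_{F})v'(s_{F^{c}})$, where $\emptyset\neq F\subsetneq[n]$ may vary from term to term. Then $\varphi(s)$ is a finite sum of terms $p(s)e^{zs}$, with $p$ a polynomial and $z\in\mathbb{C}$.

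\begin{theorem}\label{radial}
Let $P$ be an infinitely divisible distribution with characteristic function $\varphi(\|t\|^{2})$. Then $T[P]=0$ if and only if $\varphi(s)=e^{-as}$ for some $a\geq0$. In particular, for any Bernstein function $g$ with $g(0)=0$, we have $T[e^{-g(\|\cdot\|^{2})}]=0$ if and only if $g$ is linear.
\end{theorem}

\begin{proof}
If $\varphi(s)=e^{-as}$, then $P=P_{\zero_{n}}$ and $T[P]=0$. Conversely, if $T[P]=0$, setting $s_{i}=t_{i}^{2}$ gives
\[
\varphi(s_{1}+\ldots+s_{n})=-\sum_{\pi\in T^{-}}\mu(\pi)\prod_{F\in\pi}\varphi\Big(\sum_{i\in F}s_{i}\Big),\qquad s\in[0,\infty)^{n}.
\]
By the theorem just quoted, $\varphi$ extends to an entire function. Every coordinate thus has an entire characteristic function, and is therefore light \cite[Chapter 7]{Lukacs}. By Theorem \ref{forest}, $P=P_{\pi}$ for some $\pi\neq\one_{n}$. Two coordinates in different blocks of $\pi$ are independent, so $\varphi(s+s')=\varphi(s)\varphi(s')$ for all $s,s'\geq0$. As $\varphi$ is real, continuous and bounded, with $\varphi(0)=1$, it has the stated form.

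For the last assertion, $e^{-yg(\|t\|^{2})}$ is a characteristic function for every $y>0$ by Schoenberg's theorem \cite{Schoenberg}, so the corresponding distribution is infinitely divisible.
\end{proof}

Infinite divisibility cannot be omitted from Theorem \ref{radial}. Let $P$ be the equal mixture of $N(0,I)$ and $N(0,2I)$, and put $\kappa:=[N(0,1)-N(0,2)]/2$. The Lancaster interaction is a joint central moment, so conditioning on the component gives
\[
\Lambda_{n}^{n}[P]=\frac{1+(-1)^{n}}{2}\,\kappa^{\times n},
\]
which is zero for every odd $n$.

\end{document}
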